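\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\title{A Short Derivation of the Optimal Dropping Policies for Deadlines
Two and Three under Infrequent Monitoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Farahvash and Tang studied a discrete-time M/M/1 queue whose packets share a
hard deadline $D$ and can be dropped only from the head, just after an arrival.
They obtained the optimal policies for $D=2,3$ by comparing stationary
distributions of Markov chains. We obtain these policies by subtracting a few
instances of the optimality equation, and we correct one of their thresholds.
The same equation gives their theorem, valid for every $D$, that the decision
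boundary of a non-trivial state at zero arrival rate is the zero of the myopic
gain. We also prove this in the limit of vanishing arrival rate.
\end{abstract}

\section{Introduction}
When a queue with deadlines is inspected only occasionally, an expired packet
can occupy the server until the next inspection. It may therefore pay to
discard a packet that still has a chance of being on time. Farahvash and Tang
\cite{FT24} asked when this is so, for a queue inspected at arrivals.

Their principal result is the exact optimal policy for deadlines $2$ and $3$
(Theorem~\ref{small} below). Their derivation lists the transitions of a
9-state and a 20-state Markov decision process (MDP) and evaluates six
stationary distributions. Our proof uses no stationary distribution and no list
of candidate policies. It rests on one observation: a packet with at most one
slot left is gone after the next inspection, whatever we decide now. When the
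values of keeping and dropping it are subtracted, the terms for an arrival in
the next slot cancel. One subtraction settles $D=2$, and three settle $D=3$.

The one numbered theorem of \cite{FT24} locates the decision boundaries at zero
arrival rate (Theorem~\ref{zero} below). Its proof there is already only a few
lines. We use the same idea and do not claim to shorten it. We add three things
that it leaves open: that dropping several packets at once does not move the
boundary, that the boundary point is unique, and that the conclusion holds as
the arrival rate tends to zero.

Section~\ref{model} gives the model and Section~\ref{previous} the earlier
work. Section~\ref{mdp} sets up the optimality equation, Section~\ref{opt}
proves the two theorems, and Section~\ref{end} concludes.

\section{Problem Formulation}\label{model}
The model is that of \cite{FT24}. Let $\lambda,\mu>0$ and
$\nu=1-\lambda-\mu\ge0$. In each slot, independently, exactly one of the
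following occurs:
\begin{itemize}
\item with probability $\lambda$, a packet arrives, and the policy may then
drop any number of packets from the head;
\item with probability $\mu$, the head packet, if any, is served;
\item with probability $\nu$, nothing happens.
\end{itemize}
A packet is \emph{on time} if it is served within the $D$ slots following its
arrival. The objective is the long-run fraction of packets on time, that is,
the expected number on time per slot divided by $\lambda$.

A packet of age $T_i$ has $d_i=\max(D-T_i,0)$ slots left, and is \emph{live} if
$d_i>0$. We write a queue as the word $x=d_1\cdots d_N$, head first. Its
positive letters increase strictly. For example, when $D=3$ the ages $(2,0)$
give the word $13$. We use three operations:
\begin{itemize}
\item $x'$ is $x$ without its head, with $\emptyset'=\emptyset$;
\item $x^-$ is $x$ with every positive letter lowered by one;
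\item $\hat x$ consists of the positive letters of $x^-$, followed by $D$.
\end{itemize}
A queue is \emph{non-trivial} if it has at least two packets, all live. As in
\cite{FT24}, these are the states that have a decision boundary.

\section{Previous Results}\label{previous}
\subsection{Earliest Deadline First}
Optimality results for serving the packet nearest its deadline go back to
Panwar, Towsley and Wolf \cite{PTW}. As \cite{FT24} explains, such results do
not apply here, because expired packets cannot be removed promptly.

\subsection{Drop Positive Gain Policy}
Let $S_t$ be the number of service slots among the next $t$, a binomial
$(t,\mu)$ variable. If nothing is dropped, the expected number of packets of
$x$ served on time is
\[
F(x)=\sum_{j=1}^N\PP(S_{d_j}\ge j).
\]
The myopic \emph{gain} of dropping the head is
\begin{equation}\label{gain}
g(x)=F(x')-F(x).
\end{equation}
It was introduced in \cite{FT23}, together with the policy that drops when the
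gain is positive. We use the discrete version from \cite{FT24}, where $g$ is
called $gain_1^s(\mu)$ and $\PP(S_d\ge j)$ is written $I_\mu(j,d-j+1)$.

\subsection{Relative values}
Our tool is Howard's method of relative values \cite{Howard}. The only result
we quote is the following \cite[Section 8.4]{Puterman}. Suppose an MDP has
finitely many states and actions, and every deterministic stationary policy has
a single recurrent class. Then there are a constant $\gamma$ and a function $h$
such that
\[
\gamma+h(x)=\max_u\Big(r(x,u)+\sum_yP(y\mid x,u)h(y)\Big).
\]
The $AB$-$n$ heuristic of \cite{FT24} also compares keeping with dropping by
conditioning on the next event, but it counts only the first $n$ packets.
Relative values account for all later packets as well.

\section{Queue as an MDP}\label{mdp}
We may assume that each inspection drops all expired packets and keeps the new
one. Indeed, simulate any policy on a second queue driven by the same events.
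At each arrival, keep in the real queue only the new packet and the live
packets present in both queues. Whenever the simulated queue is nonempty, the
real queue is a suffix of it. Hence each packet on time in the simulation is
served no later in the real queue.

The states are now words of length at most $D$. Given a function $h$ on them,
let $H(y)$ be the maximum of $h$ over the nonempty suffixes of $y$, including
$y$.

\begin{lemma}\label{value}
There is a function $h$, zero on queues without live packets, such that for
nonempty $x$
\begin{equation}\label{bellman}
\begin{aligned}
h(x)={}&\mu\big(\one_{d_1>0}+h(x'^-)\big)+\nu h(x^-)\\
&+\lambda\big(H(\hat x)-h(D)\big).
\end{aligned}
\end{equation}
It is optimal to retain, at each arrival, a suffix of largest $h$.
\end{lemma}
\begin{proof}
Take as the action in state $x$ the suffix of $\hat x$ to be retained if a
packet arrives. Since $D$ consecutive services empty the queue, the quoted
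result applies. Normalize $h(\emptyset)=0$. The equation at $\emptyset$ says
$\gamma=\lambda h(D)$, and the others become \eqref{bellman}. For a word of $k$
zeros we get $(1-\nu)h(0^k)=\mu h(0^{k-1})$, so $h(0^k)=0$.

Sum the equation over $n$ slots under any policy. The expected number of
packets on time is $n\gamma+O(1)$, less the expected sum of the losses
$H(y)-h(z)\ge0$ over the arrivals, where $y$ is the live queue found and $z$
the suffix retained. The stated policy makes every loss zero.
\end{proof}

The optimal fraction is therefore $h(D)$. By an \emph{optimal action} we mean
one with zero loss. Any other action, if used with positive frequency, makes a
policy strictly suboptimal.

\section{MDP Optimization}\label{opt}
\subsection{The cases $D=2$ and $D=3$}
\begin{theorem}\label{small}
Let $\lambda,\mu>0$, $\lambda+\mu\le1$ and $D\in\{2,3\}$. In each non-trivial
state, the optimal action drops the head if $\mu$ is below the following
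threshold and keeps it if $\mu$ is above. At the threshold both are optimal.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c}
D&\text{ages}&\text{threshold}\\\hline
2&(1,0)&(1-\lambda)/2\\
3&(1,0)&\big(5-4\lambda-\sqrt{4\lambda^2-16\lambda+13}\big)/6\\
3&(2,0)&\big(3-2\lambda-\sqrt{\lambda^2-3\lambda+3}\big)/3\\
3&(2,1,0)&\big(1-2\lambda+\sqrt{4\lambda^2-16\lambda+13}\big)/6
\end{array}
\]
The three thresholds for $D=3$ increase strictly down the table.
\end{theorem}
\begin{proof}
For either deadline, \eqref{bellman} gives $h(1)=\mu$ and $h(01)=0$.

Let $D=2$. The words $12$ and $2$ have the same $\hat x$, so
\[
h(12)-h(2)=\mu h(1)-\nu h(1)=\mu(\mu-\nu).
\]
As $\mu-\nu=2\mu+\lambda-1$, this is the first row.

Let $D=3$. The non-trivial states, in the order of the table, are $23$, $13$
and $123$. Put
\begin{gather*}
a=h(23)-h(3),\qquad b=h(13)-h(3),\\
c=h(123)-h(23),\qquad e=H(123)-H(23).
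\end{gather*}
Note that $e\ge0$, with $e=0$ if $c\le0$. Write $t_+=\max(t,0)$. Equation
\eqref{bellman} gives $h(001)=0$, and then
\begin{align*}
h(2)&=\mu+\mu\nu+\lambda b_+,& h(02)&=\mu^2+\lambda b_+,\\
h(12)&=\mu+\mu^2+\lambda b_+,& h(012)&=\lambda b_+,
\end{align*}
and
\begin{align*}
h(3)&=\mu+\nu h(2)+\lambda a_+,\\
h(13)&=\mu+\mu h(2)+\nu h(02)+\lambda a_+,\\
h(23)&=\mu+\mu h(2)+\nu h(12)+\lambda(a_++e),\\
h(123)&=\mu+\mu h(12)+\nu h(012)+\lambda(a_++e).
\end{align*}
Subtracting, we find
\begin{align*}
a&=\mu A+\lambda\mu b_++\lambda e,& A&:=\mu+2\mu\nu-\nu^2,\\
b&=\mu B+\lambda\mu b_+,& B&:=A-\nu,\\
c&=\mu C,& C&:=\mu^2-2\mu\nu-\nu.
\end{align*}
If $C\ge0$, then $\nu<\mu$, so $B=\mu-\nu+\nu(2\mu-\nu)>0$. If $B\ge0$, then
$A>0$, since $A=B+\nu$, and $A=\mu$ when $\nu=0$. Thus
\begin{equation}\label{order}
C\ge0\Rightarrow B>0,\qquad B\ge0\Rightarrow A>0.
\end{equation}
We can now read off the decisions.
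\begin{itemize}
\item State $13$: as $\lambda\mu<1$, $b$ has the sign of $B$.
\item State $23$: if $A>0$, then $a>0$. If $A\le0$, then $B,C<0$ by
\eqref{order}, so $b_+=e=0$ and $a=\mu A$.
\item State $123$: if $C<0$, the suffix $23$ is strictly better. If $C\ge0$,
then $a>0$, so $h(123)-H(23)=\mu C$.
\end{itemize}
So the advantage of keeping the head in $23$, $13$, $123$ has the sign of $A$,
$B$, $C$ respectively. In terms of $\lambda$ and $\mu$,
\begin{align*}
A&=-3\mu^2+(5-4\lambda)\mu-(1-\lambda)^2,\\
B&=-3\mu^2+(6-4\lambda)\mu-(1-\lambda)(2-\lambda),\\
C&=3\mu^2+(2\lambda-1)\mu-(1-\lambda).
\end{align*}
Each quadratic is negative at $\mu=0$ and positive at $\mu=1-\lambda$. Its one
root in between is the tabulated threshold, and \eqref{order} orders the roots.
\end{proof}

\begin{remark}
For the ages $(2,0)$, the threshold printed in \cite[Appendix A]{FT24} is
$1-\sqrt{(1+3\lambda-\lambda^2)/3}$. The discrepancy is an algebraic slip. With
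$\alpha=\lambda+\mu$, the factor $\mu(3-2\alpha)+1-(3-3\alpha+\alpha^2)$ found
there equals our $B$, but the term $-4\lambda\mu$ is lost when it is expanded.
At $\lambda=0.5$, $\mu=0.2$ we have $B=-0.07$, so the head should be dropped,
while the printed threshold would keep it. The other three thresholds agree
with \cite{FT24}.
\end{remark}

\subsection{On the boundaries at zero arrival rate}
Now let $D$ be arbitrary. Conditioning on the first slot gives
\begin{equation}\label{Frec}
F(x)=\mu\big(\one_{d_1>0}+F(x'^-)\big)+(1-\mu)F(x^-),
\end{equation}
which is \eqref{bellman} at $\lambda=0$. At that rate the long-run fraction is
undefined. Following \cite{FT24}, the objective is then the expected number of
present packets served on time, so $h=F$.

The gain compares keeping with dropping exactly one packet. The next lemma
covers further drops. Its proof uses the familiar fact that averaging
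neighboring terms creates no new sign changes (see \cite{Karlin}).

\begin{lemma}\label{suffix}
If $g(x)<0$, then $g(z)\le0$ for every nonempty suffix $z$ of $x$.
\end{lemma}
\begin{proof}
By definition, $g\le0$ on single packets, and $g\ge0$ when the head has
expired. For non-trivial $z$, \eqref{Frec} gives
\begin{equation}\label{grec}
g(z)=\mu g(z'^-)+(1-\mu)g(z^-).
\end{equation}
We may assume $x$ is non-trivial, and we induct on its last letter. By
\eqref{grec}, $g(x'^-)<0$ or $g(x^-)<0$. In either case $g\le0$ on all nonempty
suffixes of $x'^-$. Now apply \eqref{grec} to each non-trivial suffix of $x'$.
\end{proof}

The following fact is presupposed by the notation of \cite{FT24}. It is proved
in Appendix A.

\begin{lemma}\label{root}
For non-trivial $x$, there is $\mu_x\in(0,1)$ such that the polynomial
$g(x)/\mu$ is positive for $\mu\in[0,\mu_x)$ and negative for
$\mu\in(\mu_x,1]$.
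\end{lemma}

\begin{theorem}\label{zero}
Let $x$ be a non-trivial state, for any deadline $D$.
\begin{enumerate}
\item At $\lambda=0$, the optimal action drops the head if $0<\mu<\mu_x$ and
keeps it if $\mu>\mu_x$. In the notation of \cite{FT24},
$M(s)=\mu^s_{bound}$.
\item For every $\varepsilon>0$ and all small enough $\lambda>0$, the optimal
action drops the head if $0<\mu\le\mu_x-\varepsilon$ and keeps it if
$\mu_x+\varepsilon\le\mu\le1-\lambda$.
\end{enumerate}
\end{theorem}
\begin{proof}
The advantage of dropping is $\delta_\lambda=H(x')-h(x)$. At $\lambda=0$ we
have $h=F$, so $\delta_0\ge g(x)$, with equality when $g(x)<0$ by
Lemma~\ref{suffix}. With Lemma~\ref{root}, this proves the first part.

For the second, let $u=h-F$ and use the maximum norm. By \eqref{bellman} and
\eqref{Frec}, every nonempty state $y$ satisfies
\[
|u(y)|\le\mu|u(y'^-)|+(1-\mu)|u(y^-)|+3\lambda\|h\|.
\]
After $D$ iterations no live packet remains, and there $u=0$. Since
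$\|F\|\le\mu D$, we get $\|u\|\le3\lambda D(\|u\|+\mu D)$. Hence, for
$\lambda\le1/(6D)$,
\[
|\delta_\lambda-\delta_0|\le2\|u\|\le12\lambda\mu D^2.
\]
But $|\delta_0|/\mu\ge|g(x)|/\mu$, which is bounded away from zero for
$|\mu-\mu_x|\ge\varepsilon$. So $\delta_\lambda$ has the sign of $\delta_0$
there once $\lambda$ is small.
\end{proof}

\section{Conclusion}\label{end}
Differences of relative values determine the optimal policies for $D=2,3$ among
all policies, without evaluating any policy. At $\lambda=0$ the same equation
defines the myopic gain, which locates the boundaries there for every deadline.
We have not determined the boundaries for $D\ge4$ at a fixed positive arrival
rate, and we have not addressed the conjecture of \cite{FT24} that they do not
cross for those deadlines.

\section*{Appendix A: The zero of the gain}
We prove Lemma~\ref{root} by comparing logarithmic derivatives, as in the
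classical proof of Descartes' rule for one sign change.

Since $F(x)=d_1\mu+O(\mu^2)$, the polynomial $g(x)/\mu$ equals $d_2-d_1>0$ at
$\mu=0$. Since $d_j\ge j$ for all $j$, it equals $-1$ at $\mu=1$. It is enough
to show that $dg/d\mu<0$ at every zero $\mu\in(0,1)$.

At such a zero, choose $i$ maximizing $i-\mu d_i$, and call the maximum
$\kappa$. Let $X_j$ be the time of the $j$th service slot, so that
$\PP(S_d\ge j)=\PP(X_j\le d)$. In \eqref{gain}, pair the terms with the same
$X_j$ for $j<i$, and those with the same $d_j$ for $j>i$:
\begin{align*}
g(x)={}&\sum_{j<i}\ \sum_{t=d_j+1}^{d_{j+1}}\PP(X_j=t)
+\sum_{j>i}\PP(S_{d_j}=j-1)\\
&-\sum_{m=i}^{d_i}\PP(S_{d_i}=m).
\end{align*}
Each probability is a positive constant times some $\mu^k(1-\mu)^{n-k}$, and
the operator $\mu(1-\mu)\,d/d\mu$ multiplies it by $k-\mu n$. For the added
terms this factor is $j-\mu t<\kappa$ or $j-1-\mu d_j<\kappa$. For the
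subtracted terms it is $m-\mu d_i\ge\kappa$. There is at least one added term,
because $N\ge2$. Therefore
\[
\mu(1-\mu)\frac{dg(x)}{d\mu}<\kappa\,g(x)=0,
\]
as required.\hfill$\square$

\end{document}
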